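# Sharp Compute-Optimal Scaling Laws for Dirichlet and Pitman–Yor ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the least attainable cross-entropy error depends on width $n$ and sample size $t$ when labels come from a random ReLU network of infinite width. For Dirichlet process weights with scale $K$ in dimension $d$, Jeon and Van Roy (2022) gave the upper bound $\tilde O(K/n+dK/t)$. We prove that the Bayes-optimal excess error is $(1+o(1))\,dK\ln t/(4t)$, find the exact order of the misspecification error, and construct a single network that attains both. This identifies the compute-optimal frontier together with its leading constant. We then treat Pitman–Yor weights with any discount $\alpha\in(0,1)$. There the optimal error has exact order $n^{-\beta}+t^{-\beta/(\beta+1)}$, where $\beta=2/\alpha-1+3/(d-1)$. The lower bounds cover all algorithms and all networks, with no restriction on weight size.

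## 1 Introduction

A training budget can be spent on a larger model or on more data. Because the largest models are trained only once, this choice is made by extrapolation. Kaplan et al. (2020) and Hoffmann et al. (2022) fit a formula for the error to small experiments and minimize it under the budget. The latter work uses a sum of two power laws and concludes that parameters and data should grow in proportion.

Jeon and Van Roy (2022) proposed deriving such a formula from a data generating process. Theirs is an infinitely wide ReLU network with Dirichlet process output weights. For a posited learning model of width $n$, their main theorem bounds the excess cross-entropy after $t$ samples by

$$
\frac{3(K+1)}{n}+\frac{dK\ln(1+n/K)\left(1+\ln(36t)+\frac2d\ln(2n)\right)}{2t}.\tag{1}
$$

Minimizing (1) under a budget $C$ gives error $\tilde O(C^{-1/2})$ and proportional growth. Jeon and Van Roy (2024) prove a similar bound for an explicit constrained predictor. Neither paper gives a lower bound, so neither determines the optimal error or allocation.

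We make two contributions. For the Dirichlet process, we find the Bayes-optimal learning curve and the compute-optimal frontier with their exact leading constants. For its Pitman–Yor extension, we prove that the optimal error is a sum of two power laws, with no logarithmic gap between the upper and lower bounds.

Two limitations apply. As in the earlier papers, compute means parameter count times sample size, and our learners are not computationally efficient. Also, unlike (1), our results hold $d$, $K$ and $\alpha$ fixed, and unspecified constants depend on them.

## 2 Formulation and Insights

A learner receives $t$ samples and returns one network of width $n$. The budget constraint is $ndt\le C$. Write

$$
\rho=\frac K{K+2},\qquad \gamma=\frac1{\ln(1+2/K)},\qquad \beta=\frac2\alpha-1+\frac3{d-1}.
$$

The table summarizes our results. Here $\asymp$ means equality up to constants, and $\sim$ means that the ratio tends to one.

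| | Dirichlet ($\alpha=0$) | Pitman–Yor ($0<\alpha<1$) |
|---|---|---|
| misspecification error | $\asymp\rho^n n^{-3/(d-1)}$ | $\asymp n^{-\beta}$ |
| estimation error | $\sim dK\ln t/(4t)$ | $\asymp t^{-\beta/(\beta+1)}$ |
| optimal width | $\sim\gamma\ln C$ | $\asymp C^{1/(\beta+2)}$ |
| optimal error | $\sim\gamma d^2K\ln^2C/(4C)$ | $\asymp C^{-\beta/(\beta+2)}$ |

The constant $dK/4$ has a simple reading. About $\frac K2\ln t$ hidden units have weight above the noise level $t^{-1/2}$. Each has $d$ parameters, and each parameter costs $1/(2t)$. The difficulty is that the number of units grows with $t$, and those near the noise level cannot be identified.

The exponent $3/(d-1)$ reflects crowding. Many retained units lie near any discarded unit, and together they reproduce most of it.

## 3 Data Generating Process

### 3.1 Data generating process

Fix $d\ge2$, $K\ge1$ and $\alpha\in[0,1)$. Put $D=d-1$ and $B=\sqrt{K+1}$. Let $\omega$ be the uniform distribution on the unit sphere $S\subset\mathbb R^d$. Draw independent directions $w_i\sim\omega$, uniform signs $s_i$, and variables $V_i\sim\mathrm{Beta}(1-\alpha,K+i\alpha)$. Denote this collection by $\Theta$, and set

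$$
R_i=\prod_{j\le i}(1-V_j),\qquad \theta_i=V_iR_{i-1},\qquad z_i=B\theta_iw_i .
$$

Almost surely $\sum_{i>m}\theta_i=R_m$ for all $m\ge0$. With $\phi_z(x)=\mathrm{ReLU}(z^\top x)$, define

$$
f=\sum_{i\ge1}s_i\phi_{z_i}.
$$

Inputs $X_t$ are iid $\mathcal N(0,I_d)$. Labels are conditionally independent, with $\mathbb P(Y_{t+1}=1\mid\Theta,X_t)=\sigma(f(X_t))$ for the sigmoid $\sigma$. Let $H_t$ denote the first $t$ pairs.

### 3.2 Motivating the data generating process

For $\alpha=0$ this is the stick-breaking form (Sethuraman, 1994) of the process of Jeon and Van Roy, whose weights decay geometrically. For $\alpha>0$ the $i$th largest weight has order $i^{-1/\alpha}$ (Pitman and Yor, 1997). The family thus contains the original example and teachers with every summable power-law decay rate.

## 4 General Theoretical Results

### 4.1 Algorithmic assumptions

Let $\mathcal N_n$ be the set of sums of at most $n$ functions $\pm\phi_z$, with $z\in\mathbb R^d$ arbitrary. A learner is any randomized map from $H_t$ to a network $g\in\mathcal N_n$. It may use the prior and the input distribution, and it predicts with the forward pass $\sigma(g(X_t))$. We do not require incremental updates.

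### 4.2 Error

Let $\mathrm{kl}(a,b)$ be the KL divergence between Bernoulli laws with logits $a$ and $b$. For $X\sim\mathcal N(0,I_d)$, write $\ell(f,g)=\mathbb E_X\,\mathrm{kl}(f(X),g(X))$ and $\|g\|^2=\mathbb E_X\,g(X)^2$. Define

$$
\mathcal E(n,t)=\inf_{\text{learners}}\mathbb E\,\ell(f,g),\qquad
\mathrm{Mis}(n)=\mathbb E\inf_{g\in\mathcal N_n}\ell(f,g),\qquad
\mathrm{Est}(t)=\mathbb I(Y_{t+1};f\mid H_t,X_t).
$$

The first is the least cross-entropy in excess of the Bayes error. It includes the inferential error that (1) leaves out. The second is the error of the best network for a known teacher. The third is the error of the Bayes predictor, which no predictor of any form can improve on. Both $\mathrm{Mis}$ and $\mathrm{Est}$ are nonincreasing.

Let $\Pi_n$ be the orthogonal projection onto the span of $\phi_{w_1},\dots,\phi_{w_n}$.

**Theorem 1 (error decomposition).** *For all $n,t\ge1$,*

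$$
\max\{\mathrm{Mis}(n),\mathrm{Est}(t)\}\le\mathcal E(n,t)\lesssim\mathbb E\|f-\Pi_nf\|^2+\mathrm{Est}(t).
$$

The two sources of error can therefore be studied separately, at the price of a constant factor.

## 5 Our Learning Model

Our basic learner draws $f'$ from the posterior and returns $\Pi_n'f'$, the projection of $f'$ onto its own first $n$ units. This attains the optimal order for every $\alpha$.

To attain the optimal constant when $\alpha=0$, we compute $f'$ from a small fraction of the data. We then linearize around its large units and refit them on the remaining data. Small units are fitted at the same time from a finite class of negligible entropy.

### 5.1 Error bounds for our learning model

Set $A(n)=\rho^nn^{-3/D}$ if $\alpha=0$, and $A(n)=n^{-\beta}$ if $\alpha>0$.

**Theorem 2 (misspecification error).** *For all $n\ge1$,*

$$
\mathrm{Mis}(n)\asymp\mathbb E\|f-\Pi_nf\|^2\asymp A(n).
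$$

Thus moving the hidden units gains only a constant factor over keeping the first $n$ and refitting their output weights.

**Theorem 3 (estimation error).** *If $\alpha>0$, then $\mathrm{Est}(t)\asymp t^{-\beta/(\beta+1)}$ for all $t\ge1$. If $\alpha=0$, then as $t\to\infty$,*

$$
\mathrm{Est}(t)=\frac{dK}{4t}\left(\ln t+O\big(\sqrt{\ln t}\,\ln\ln t\big)\right).
$$

This is the error at time $t$ itself, with no averaging over earlier times. Our main result shows that one finite network attains it.

**Theorem 4 (cross-entropy error).** *If $\alpha=0$, there are $c,c',t_0>0$ such that, for all $n\ge1$ and $t\ge t_0$,*

$$
\max\left\{cA(n),\ \frac{dK}{4t}\big(\ln t-c'\sqrt{\ln t}\,\ln\ln t\big)\right\}
\le\mathcal E(n,t)\le
c'A(n)+\frac{dK}{4t}\big(\ln t+c'\sqrt{\ln t}\big).
$$

*If $\alpha>0$, then for all $n,t\ge1$,*

$$
\mathcal E(n,t)\asymp n^{-\beta}+t^{-\beta/(\beta+1)}.
$$

Compared with (1), the width term decays exponentially. The sample term loses the factor $\ln(1+n/K)$ and has the best possible constant.

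### 5.2 Relation to earlier bounds

The term $K/n$ in (1) comes from sampling hidden units with replacement, following Barron (1993). Over all networks of bounded total weight, the worst-case squared approximation error has order $n^{-1-3/D}$ (Bach, 2017; Siegel and Xu, 2024). The corresponding minimax risk is $t^{-(D+3)/(2D+3)}$ up to logarithms (Parhi and Nowak, 2023). These are the limits of our exponents as $\alpha\uparrow1$. Worst-case lower bounds do not, however, apply to a given prior.

The closest Bayesian results concern teachers with orthogonal units in high dimension. Defilippis et al. (2026) prove power laws when the dimension tends to infinity before the width. Nguyen and Barbier (2026) treat width proportional to dimension by a heuristic cavity argument. In our notation both find the data exponent $1-\alpha/2$, which is the limit of ours as $d\to\infty$. Their picture of a cost of order $d/t$ per learnable unit also anticipates the order $\ln t/t$. Our teachers have infinitely many units in a fixed dimension, and the overlap between units changes the exponents.

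The cost $1/(2t)$ per parameter is classical for regular models (see Clarke and Barron, 1990). Our proofs adapt several other known ideas:

- stick-breaking truncation (Ishwaran and James, 2001);
- rate-distortion upper and lower bounds (Jeon et al., 2022; Nokleby et al., 2016);
- the van Trees inequality (Gill and Levit, 1995);
- Le Cam's one-step estimator (van der Vaart, 1998, §5.7);
- localized test functions, as in super-resolution (Candès and Fernandez-Granda, 2014).

### 5.3 Compute-optimal allocations

**Theorem 5 (efficient frontier).** *Let $(n^*,t^*)$ minimize $\mathcal E(n,t)$ over positive integers with $ndt\le C$, and let $C\to\infty$. If $\alpha=0$, then*

$$
n^*\sim\gamma\ln C,\qquad t^*\sim\frac C{\gamma d\ln C},\qquad
\mathcal E(n^*,t^*)\sim\frac{d^2K}{4\ln(1+2/K)}\cdot\frac{\ln^2C}{C}.
$$

*If $\alpha>0$, then*

$$
n^*\asymp C^{1/(\beta+2)},\qquad t^*\asymp C^{(\beta+1)/(\beta+2)},\qquad
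\mathcal E(n^*,t^*)\asymp C^{-\beta/(\beta+2)}.
$$

For $\alpha=0$, the optimal parameter count $\gamma d\ln C$ increases with both $d$ and $K$. This confirms a qualitative prediction of Jeon and Van Roy. On the other hand, $\beta>1$ always holds, so $n^*=o(C^{1/3})$ throughout the family. Proportional growth of parameters and data is never asymptotically optimal here, even with power-law weights.

## 6 Closing Remarks

We have characterized the frontier up to constants for Pitman–Yor teachers, and with its leading constant for Dirichlet teachers. We have not found the constant for $\alpha>0$, bounds uniform in $d$ and $K$, or an efficient learner. Our asymptotic results also make no prediction for the finite budgets in the experiments of Jeon and Van Roy (2022). Whether gradient descent approaches this frontier remains open.

## Appendix A. Proofs of General Results

We use three published facts.

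**(F1)** (Bach, 2017, Appendix D.) The spherical harmonics of degree $k$ form a space of dimension $N_k\lesssim(k+1)^{d-2}$, on which the Laplacian $\Delta$ acts as $-k(k+d-2)$. Its reproducing kernel is $N_kq_k(v^\top w)$, where $q_k$ is a polynomial of degree $k$ with $|q_k|\le q_k(1)=1$ on $[-1,1]$. Each such harmonic $\psi$ satisfies $\int\phi_w\psi\,d\omega=\lambda_k\psi(w)$. Here $|\lambda_k|\asymp(k+1)^{-(d+2)/2}$ for even $k$, and $\lambda_k=0$ for odd $k\ge3$.

**(F2)** (Pitman and Yor, 1997.) The point process $\{\theta_i\}$ has mean density proportional to $x^{-1-\alpha}(1-x)^{K+\alpha-1}$ on $(0,1)$. If $\alpha>0$, then $x^\alpha\#\{i:\theta_i\ge x\}$ has an almost surely positive, finite limit as $x\downarrow0$.

**(F3)** (Watterson's formula; see Handa, 2009.) If $\alpha=0$, the $j$th factorial moment density of $\{\theta_i\}$ is $K^j(1-\sum_lx_l)^{K-1}/\prod_lx_l$ on $\{x_l>0,\ \sum_l x_l<1\}$. Since $K\ge1$, the number $W$ of weights in $[x,y]$ satisfies $\mathbb E\binom Wj\le(K\ln(y/x))^j/j!$.

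### A.1 General lemmas

Call $g$ *homogeneous* if $g(ax)=ag(x)$ for $a\ge0$, and write $\|g\|_\infty=\sup_S|g|$. Then $\|g\|^2=d\int g^2d\omega$. The teacher is homogeneous and $B$-Lipschitz, so $\|f\|_\infty\le B$. The letter $c$ denotes positive constants that may change between uses.

Taylor's formula gives

$$
\mathrm{kl}(a,b)=(b-a)^2\int_0^1(1-u)\,\sigma'(a+u(b-a))\,du.
$$

Since $\sigma'\le1/4$, we have $\ell(f,g)\le\|f-g\|^2/8$. Since $|(\ln\sigma')'|\le1$, whenever $a$ and $b$ are within $y$ of $a_0$,

$$
\tfrac12e^{-y}\sigma'(a_0)(a-b)^2\le\mathrm{kl}(a,b)\le\tfrac12e^{y}\sigma'(a_0)(a-b)^2.\tag{2}
$$

**Lemma 6 (comparison of losses).** *Let $g,h$ be homogeneous with $\|h\|_\infty\le B$.*

1. *$\ell(h,g)\gtrsim\int\min\{|h-g|^2,|h-g|\}\,d\omega$.*
2. *If also $\|g\|_\infty\le B$, then $\|\sigma\circ g-\sigma\circ h\|\gtrsim\|g-h\|$.*
3. *The weighted norm $\|g\|_h^2=\mathbb E_X[\sigma'(h(X))g(X)^2]$ satisfies $\|g\|_h\asymp\|g\|$. For $0\le\delta\le1$, multiplying the weight by $e^{\pm\delta|X|}$, or adding $\delta|X|$ to it, changes $\|g\|_h^2$ by a factor $1+O(\delta)$.*

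*Proof.* The radius $|X|$ is independent of $X/|X|$. For $|a|\le B$, (2) and convexity in $b$ give $\mathrm{kl}(a,b)\gtrsim\min\{|a-b|^2,|a-b|\}$. Also $\sigma'\ge\sigma'(B)$ on $[-B,B]$. Restricting to $1/2\le|X|\le1$ proves the three lower bounds. The remaining claims follow from $\sigma'\le1/4$ and $\mathbb E[(e^{\delta|X|}-1)|X|^2]\lesssim\delta$. ∎

We also use $\|\cdot\|_h$ and its inner product for functions that are not homogeneous. Write $\dot\phi_z[u](x)=\mathbf 1\{z^\top x>0\}\,u^\top x$.

**Lemma 7 (linearization).** *For $z\ne0$,*

$$
\|\phi_{z+u}-\phi_z-\dot\phi_z[u]\|\lesssim\frac{|u|^{3/2}}{|z|^{1/2}},\qquad
\|\dot\phi_{z+u}[v]-\dot\phi_z[v]\|\lesssim\frac{|v||u|^{1/2}}{|z|^{1/2}}.
$$

*Proof.* On $S$, the two functions are bounded by $|u|$ and $|v|$ respectively. Both vanish outside the band $|z^\top x|\le|u|$, which has measure $O(|u|/|z|)$. ∎

**Proof of Theorem 1.** The lower bound follows from the definitions. Let $f'$ be a posterior sample given $H_t$, and let $\hat P=\mathbb E[\sigma\circ f\mid H_t]$. Then

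$$
\mathbb E\|f-f'\|^2\overset{(a)}\lesssim\mathbb E\|\sigma\circ f-\sigma\circ f'\|^2\overset{(b)}=2\,\mathbb E\|\sigma\circ f-\hat P\|^2\overset{(c)}\le\mathrm{Est}(t),\tag{3}
$$

where $(a)$ is Lemma 6, $(b)$ holds because $f,f'$ are iid given $H_t$, and $(c)$ is Pinsker's inequality. The parameters of $f'$ have the prior as their marginal law. The triangle inequality now gives the upper bound for the learner $\Pi_n'f'$. ∎

### A.2 Test functions

**Lemma 8 (inversion).** *Let $0<r\le1$. Let $\psi$ be smooth and even on $S$, with $\|\psi\|_{L^2(\omega)}+r^{2d}\|\Delta^d\psi\|_{L^2(\omega)}\lesssim r^{D/2}$. There is an even function $\Psi$ such that*

$$
\int\Psi\phi_w\,d\omega=\psi(w)\quad(w\in S),\qquad
\|\Psi\|_{L^2(\omega)}\lesssim r^{-3/2},\qquad \sup|\Psi|\lesssim r^{-(3+D)/2}.
$$

*Proof.* Expand $\psi=\sum_{k\text{ even}}\psi_k$ in harmonics, and set $\Psi=\sum\psi_k/\lambda_k$. The hypothesis gives

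$$
\sum_k(1+kr)^{4d}\|\psi_k\|_{L^2(\omega)}^2\lesssim r^D.
$$

The $L^2$ bound follows from $\lambda_k^{-2}\lesssim r^{-d-2}(1+kr)^{d+2}$. Since $\sup|\psi_k|\le N_k^{1/2}\|\psi_k\|_{L^2(\omega)}$, Cauchy–Schwarz gives uniform convergence and

$$
\sup|\Psi|^2\lesssim r^D\sum_k(k+1)^{2d}(1+kr)^{-4d}\lesssim r^{-3-D}.
$$

The identity follows from (F1), term by term. ∎

Measure distance between directions by $\mathrm{dist}(v,w)=\arccos|v^\top w|$. For $r\le1$, the cap $\mathcal C(w,r)=\{v:\mathrm{dist}(v,w)<r\}$ has measure $\asymp r^D$. Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,\frac12]$ and $0$ on $[\frac34,\infty)$. Put $\chi_{w,r}(v)=\chi(\mathrm{dist}(v,w)/r)$. This function is even, and its derivatives of order $j$ are $O(r^{-j})$.

Given disjoint caps $\mathcal C(v_j,r)$, $j\le J$, and a network $g=\sum_i\varsigma_i\phi_{y_i}$ with signs $\varsigma_i$ and $\sum|y_i|<\infty$, define $\xi(g)\in\mathbb R^J$ by

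$$
\xi_j(g)=\sum_{i:\,y_i\ne0}\varsigma_i|y_i|\,\chi_{v_j,r}(y_i/|y_i|).
$$

**Lemma 9 (local masses).** *Uniformly in $J$, $r$ and $g$,*

$$
\ell(f,g)\gtrsim\min\{r^3|\xi(f)-\xi(g)|^2,\ r^D\}.
$$

*Proof.* Let $a$ be a unit vector in the direction of $\xi(f)-\xi(g)$. By disjointness, Lemma 8 applies to $\psi=\sum_ja_j\chi_{v_j,r}$. Split the following integral according to whether $|f-g|\le1$, and use Lemma 6:

$$
|\xi(f)-\xi(g)|=\int\Psi(f-g)\,d\omega\lesssim r^{-3/2}\ell(f,g)^{1/2}+r^{-(3+D)/2}\ell(f,g).
$$

Either $\ell(f,g)>r^D$, or the second term is at most the first. ∎

**Lemma 10 (reading off one unit).** *For $w\in S$ and $0<r\le1$, there is a linear map $\Lambda_w$ from square-integrable homogeneous functions to $\mathbb R^d$ such that*

$$
|\Lambda_wg|\lesssim r^{-3/2}\|g\|,\qquad \Lambda_w\phi_z=\chi_{w,r}(z/|z|)\,\mathrm{sign}(w^\top z)\,z.
$$

*It vanishes on linear functions. Moreover, $\Lambda_w\dot\phi_z[u]$ equals $u$ if $z/|z|=w$, and equals $0$ if $z/|z|\notin\mathcal C(w,r)$.*

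*Proof.* Apply Lemma 8 to each coordinate of $v\mapsto\chi_{w,r}(v)\,\mathrm{sign}(w^\top v)\,v$, and let $\Lambda_wg=\int\Psi g\,d\omega$. Linear functions are odd and $\Psi$ is even. The last claim follows by differentiating in $z$, which Lemma 7 justifies. ∎

## Appendix B. Proofs of Misspecification Error Bounds

We prove Theorem 2. Since $\mathrm{Mis}(n)\le\mathbb E\|f-\Pi_nf\|^2/8$, it suffices to bound the right side from above and the left side from below. By monotonicity, the lower bound is needed only for large $n$.

### B.1 Upper bound

Write $w=w_{n+1}$. By independence and the symmetry of the signs,

$$
\mathbb E\|f-\Pi_nf\|^2=B^2\Big(\sum_{i>n}\mathbb E\theta_i^2\Big)\,\mathbb E\|\phi_w-\Pi_n\phi_w\|^2.
$$

If $\alpha=0$, then $\mathbb E(1-V_j)^2=\rho$, and the sum has order $\rho^n$. If $\alpha>0$, then $\mathbb EV_i^2\asymp i^{-2}$ and

$$
\mathbb E(1-V_j)^2=1-\frac{2(1-\alpha)}{j\alpha}+O(j^{-2}).
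$$

So $\mathbb E\theta_i^2\asymp i^{-2/\alpha}$, and the sum has order $n^{1-2/\alpha}$. It remains to show that the last factor is $O(n^{-3/D})$.

Fix $r\le1$ and orthonormal coordinates on $w^\perp$. For each of the $2^D$ open orthants $O$, the directions of $w+y$ with $y\in O$ and $|y|\le r$ form a set of measure $\gtrsim r^D$. With probability at least $1-2^De^{-cnr^D}$, each such set contains one of $w_1,\dots,w_n$. Let $y_O$ be the corresponding vectors.

Their convex hull contains $0$, since no linear functional is positive at a point of every orthant. Write $\sum a_Oy_O=0$ with convex weights $a_O$. The linear terms in Lemma 7 cancel, so

$$
\|\phi_w-\Pi_n\phi_w\|\le\Big\|\phi_w-\sum_Oa_O\phi_{w+y_O}\Big\|\lesssim r^{3/2}.
$$

The left side never exceeds $1$. Integrating the tail bound over $r$ proves the claim. ∎

### B.2 Lower bound for the Dirichlet process

Let $m=n+1$. For $i\le m$, let $r_i$ be half the distance from $w_i$ to the nearest other direction among $w_1,\dots,w_m$. The caps $\mathcal C(w_i,r_i)$ are disjoint, so any $g\in\mathcal N_n$ has no unit in one of them. Lemma 9, applied to that cap alone, gives

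$$
\inf_{g\in\mathcal N_n}\ell(f,g)\gtrsim\min_{i\le m}\min\{r_i^3(\theta_i-R_m)_+^2,\ r_i^D\}.\tag{4}
$$

Index backwards by $k=m+1-i$. We have $\mathbb P(r_i<cm^{-1/D}k^{-2})\lesssim c^Dk^{-2}$. So for small $c$, with probability at least $1/2$, every $r_i$ is at least $cm^{-1/D}k^{-2}$. This event is independent of

$$
G=\{\theta_i\ge(1+k^3)R_m\text{ for all }i\le m\}\cap\{R_m\le m^{-d}\}.
$$

When both occur, the right side of (4) is $\gtrsim m^{-3/D}R_m^2$. Hence

$$
\mathrm{Mis}(n)\gtrsim m^{-3/D}\,\mathbb E[R_m^2\mathbf 1_G]=m^{-3/D}\rho^m\,\tilde{\mathbb P}(G),
$$

where $V_1,\dots,V_m$ are iid $\mathrm{Beta}(1,K+2)$ under $\tilde{\mathbb P}$.

Put $U_k=V_{m+1-k}$, and extend this to an infinite iid sequence. Then $\theta_i/R_m=U_k\prod_{j\le k}(1-U_j)^{-1}$. By the strong law, the product grows exponentially. By Borel–Cantelli, $U_k\ge k^{-2}$ eventually. Therefore

$$
W=\inf_{k\ge2}\frac{U_k}{1+k^3}\prod_{j=2}^k(1-U_j)^{-1}
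$$

is almost surely positive, and it is independent of $U_1$.

The first condition in $G$ holds whenever $1-U_1\le\min\{W,1/3\}$. This event has a positive probability that does not depend on $m$. The second condition has probability tending to one. So $\tilde{\mathbb P}(G)\gtrsim1$ for large $m$. ∎

### B.3 Lower bound for the Pitman–Yor process

For each $J$, fix $J$ disjoint caps of radius $r\asymp J^{-1/D}$, which exist by a volume argument.

**Lemma 11 (small-ball bound).** *Let $\alpha>0$ and let $J$ be large. There are $b\asymp J^{-1/\alpha}$ and an event $G$, determined by $\Theta$, such that $\mathbb P(G)\ge3/4$ and, for every $y\in\mathbb R^J$,*

$$
\mathbb P\big(G\text{ and }\#\{j:|\xi_j(f)-y_j|\ge b\}<J/4\big)\le e^{-J/32}.
$$

*Proof.* The concentric caps of radius $r/2$ have measure at least $c_1/J$. Choose $c_2$ with $e^{-c_1c_2}\le1/32$. By (F2), if $b$ is a small constant multiple of $J^{-1/\alpha}$, then with probability at least $7/8$ there are at least $c_2J$ units with $|z_i|\ge b$.

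Call a cap *occupied* if its half-radius cap contains such a unit. Given weights as above, each cap is unoccupied with probability at most $1/32$. Let $G$ be the event that at least $3J/4$ caps are occupied. Markov's inequality gives $\mathbb P(G)\ge3/4$.

On $G$, select the first such unit in each occupied cap, and condition on everything except the selected signs. For each occupied cap, at least one of the two signs gives $|\xi_j(f)-y_j|\ge b$. These events are conditionally independent, and their expected number is at least $3J/8$. Hoeffding's inequality finishes the proof. ∎

Take $J=8n$ and $y=0$. With probability at least $1/2$, there are $2n$ caps with $|\xi_j(f)|\ge b$. Any $g\in\mathcal N_n$ has $\xi_j(g)=0$ for at least $n$ of them. Since $\beta>1$, Lemma 9 gives

$$
\mathrm{Mis}(n)\gtrsim\min\{r^3nb^2,r^D\}\asymp n^{-\beta}.\qquad∎
$$

## Appendix C. Proofs of Estimation Error Bounds

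### C.1 The Pitman–Yor process

**Lemma 12 (information upper bound).** *If $\alpha>0$, then $\mathbb I(\Theta;H_t)\lesssim M$, where $M=t^{1/(\beta+1)}$.*

*Proof.* Put $\tau=M^{-1/\alpha}$ and $r=M^{-1/D}$. We quantize the large units and describe the remainder through a Gaussian channel.

*Quantization.* Discard units with $\theta_i<\tau$. If $\theta_i\in[l\tau,(l+1)\tau)$ with $l\ge1$, round $\theta_i$ to $l\tau$, and round $w_i$ to an $(r/l)$-net of $S$ with $O(Ml^D)$ points. Call the resulting network $\tilde f$. By (F2), level $l$ contains $O(Ml^{-1-\alpha})$ units in expectation.

The network $\tilde f$ is determined by the number of units at each level, sign and net point. A count with mean $\mu$ has entropy at most $\mu+\mu\ln(1+1/\mu)$, which is concave and increasing in $\mu$. Jensen's inequality within each level gives

$$
\mathbb H(\tilde f)\lesssim\sum_{l\ge1}Ml^{-1-\alpha}(1+\ln l)\lesssim M.
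$$

*The remainder.* Let $\Gamma_k$ project onto the homogeneous extensions of the harmonics of degree $k$. By (F1), $\langle\Gamma_k\phi_w,\Gamma_k\phi_v\rangle=d\lambda_k^2N_kq_k(w^\top v)$. Markov's polynomial inequality $|q_k'|\le k^2$ then gives

$$
\|\Gamma_k(\phi_w-\phi_v)\|^2\le d\lambda_k^2N_kk^2|w-v|^2.
$$

In $\mathbb E\|\Gamma_k(f-\tilde f)\|^2$, cross terms vanish because of the signs. Each retained unit contributes $O(\lambda_k^2N_k\tau^2(1+k^2r^2))$, and there are $O(M)$ of them in expectation. The discarded weights have expected sum of squares $O(\tau^{2-\alpha})=O(M\tau^2)$. Since $tM\tau^2=r^{-d-2}$,

$$
\frac t{N_k}\,\mathbb E\|\Gamma_k(f-\tilde f)\|^2\lesssim y_k^{-d-2}+y_k^{-d},\qquad y_k=(k+1)r.\tag{5}
$$

*The channel.* Let $(e_j)$ be an orthonormal basis of such harmonics. Put $a_j=\langle f-\tilde f,e_j\rangle$ and $v_j=\mathbb Ea_j^2$. For $j\le p$, let $U_j$ be $a_j$ plus independent $\mathcal N(0,1/t)$ noise, and set $g=\tilde f+\sum_{j\le p}\frac{tv_j}{1+tv_j}U_je_j$. Then

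$$
\begin{aligned}
\mathbb I(\Theta;H_t)&\le\mathbb I(\Theta;\tilde f,U)+\mathbb I(\Theta;H_t\mid\tilde f,U)\\
&\overset{(a)}\le\mathbb H(\tilde f)+\frac12\sum_{j\le p}\ln(1+tv_j)+t\,\mathbb E\ell(f,g)\\
&\overset{(b)}\le\mathbb H(\tilde f)+\sum_{j\le p}\ln(1+tv_j)+t\sum_{j>p}v_j .
\end{aligned}
$$

Here $(a)$ uses the Gaussian maximum entropy bound and the variational bound on mutual information, with the data law under $g$ as reference. Step $(b)$ uses the fact that coordinate $j\le p$ has mean squared error $v_j/(1+tv_j)$.

Let $p\to\infty$. By Jensen's inequality within each degree and (5),

$$
\sum_j\ln(1+tv_j)\lesssim r^{-D}\int_0^\infty y^{d-2}\ln(1+y^{-d-2}+y^{-d})\,dy\lesssim M.\qquad∎
$$

**Proof of Theorems 3 and 4 for $\alpha>0$.** The chain rule and monotonicity give $t\,\mathrm{Est}(t)\le\mathbb I(\Theta;H_t)$. So $\mathrm{Est}(t)\lesssim M/t=M^{-\beta}$.

For the lower bound, let $f'$ be a posterior sample, so that $\mathbb I(\Theta;f')\lesssim M$. Apply Lemma 11 with $J=\lceil c_3M\rceil$. Let $E$ be the event that $G$ holds and fewer than $J/4$ indices have $|\xi_j(f)-\xi_j(f')|\ge b$. If $\Theta$ and $f'$ were independent, $E$ would have probability at most $e^{-J/32}$. Data processing for KL divergence therefore gives

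$$
\mathbb P(E)\le\frac{\mathbb I(\Theta;f')+\ln2}{J/32}\le\frac14
$$

for a large constant $c_3$.

The event $G\setminus E$ has probability at least $1/2$. On it, Lemma 9 gives $\|f-f'\|^2\gtrsim J^{-\beta}$. By (3), $\mathrm{Est}(t)\gtrsim M^{-\beta}$. Theorem 4 now follows from Theorems 1 and 2. ∎

### C.2 The Dirichlet process: lower bound

For the rest of Appendix C, $\alpha=0$, $t$ is large, $L=\ln t$ and $r=L^{-8}$.

**Lemma 13 (Bayes risk lower bound).** $\mathrm{Est}(t)\ge\frac{dK}{4t}\big(L-O(\sqrt L\ln L)\big)$.

*Proof.* Put

$$
m=\lfloor K(L/2-\sqrt L\ln L)\rfloor,\qquad \kappa=\exp(\tfrac14\sqrt L\ln L),\qquad \epsilon=\kappa/\sqrt t.
$$

Note that $\kappa=t^{o(1)}$ and that $\kappa$ exceeds every fixed power of $L$. With $z=(z_1,\dots,z_m)\in\mathbb R^{md}$, write

$$
f=f_z=\sum_{i\le m}s_i\phi_{z_i}+\Big(B-\sum_{i\le m}|z_i|\Big)\bar f .
$$

The normalized tail $\bar f$ is independent of $z$, and $\|\bar f\|_\infty\le1$. A change of variables shows that $z$ has density

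$$
p(z)\propto R_m^{K-1}\prod_{i<m}R_i^{-1}\prod_{i\le m}|z_i|^{-D}\quad\text{on }\{R_m>0\},\qquad R_i=1-\frac1B\sum_{j\le i}|z_j|.
$$

*Side information.* Reveal the signs, $\bar f$, and $z^0=z+\zeta$. The coordinates of $\zeta$ are independent, with density $\epsilon^{-1}\cos^2(\pi u/2\epsilon)$ on $[-\epsilon,\epsilon]$. This can only reduce the Bayes risk. Call $z^0$ *good* if its directions are $r$-separated and $R_m(z^0)$ and all $|z_i^0|$ are at least $\kappa^{1/2}\epsilon$.

The variable $-\ln R_m$ is a sum of $m$ independent exponentials of mean $1/K$. By Bernstein's inequality, $R_m\ge\kappa\epsilon$ except with probability $e^{-c\ln^2L}$. Except with probability $O(1/L)$, the variables $V_1,\dots,V_m$ are at least $L^{-2}$ and $w_1,\dots,w_m$ are $2r$-separated. These conditions give $|z_i|\ge L^{-2}\kappa\epsilon$, while $|z_i^0-z_i|\le\sqrt d\,\epsilon$. So $z^0$ is good with probability $1-O(1/L)$.

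Condition on the side information, with $z^0$ good. Then $z$ lies in the cube $z^0+[-\epsilon,\epsilon]^{md}$, with density proportional to $p$ times the noise density. On this cube $|\nabla\ln p|\le L^{O(1)}/(\kappa^{1/2}\epsilon)$, so $p$ varies by a factor of at most $2$. Each noise coordinate has Fisher information $\pi^2/\epsilon^2$. Hence the conditional prior has Fisher information $O(|u|^2/\epsilon^2)$ in any direction $u$.

*Orthonormal directions.* Let $h=f_{z^0}$. Consider the subspace of $u\in\mathbb R^{md}$ with $\sum_iu_i^\top z_i^0/|z_i^0|=0$. On it, $\partial_uf_{z^0}=\sum_is_i\dot\phi_{z_i^0}[u_i]$, so Lemma 10 gives $|u_i|\lesssim r^{-3/2}\|\partial_uf_{z^0}\|$.

We can therefore choose $u^1,\dots,u^{md-1}$, each of norm at most $L^{O(1)}$, such that the functions $e_l=\partial_{u^l}f_{z^0}$ are orthonormal for $\|\cdot\|_h$. Throughout the cube, Lemma 7 and the lower bound on $|z_i^0|$ give

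$$
\|\partial_{u^l}f_z-e_l\|\le L^{O(1)}\kappa^{-1/4}\le\frac1L,\qquad \|f_z-h\|_\infty\le O(L\epsilon)\le\frac1L.\tag{6}
$$

*Van Trees.* The Bayes prediction at $x$ is an average of $\sigma(f_z(x))$ over the cube. So its logit $\hat f(x)$ is within $|x|/L$ of $h(x)$. Let $a(x)=e^{-|x|/(2L)}$. By (2) and Bessel's inequality,

$$
\ell(f_z,\hat f)\ge\frac12\|a(f_z-\hat f)\|_h^2\ge\frac12\sum_l(\varphi_l(z)-\hat\varphi_l)^2,
$$

where $\varphi_l(z)=\langle af_z,e_l\rangle_h$ and $\hat\varphi_l=\langle a\hat f,e_l\rangle_h$.

By (6) and Lemma 6, $\partial_{u^l}\varphi_l=1+O(1/L)$. Likewise, one sample has Fisher information $\|\partial_{u^l}f_z\|_{f_z}^2=1+O(1/L)$ in direction $u^l$. The prior contributes at most $L^{O(1)}t/\kappa^2=O(t/L)$.

Given the inputs, the joint density of $z$ and the labels is Lipschitz in $z$ and vanishes on the boundary of the cube. Let $T_l$ be its logarithmic derivative in direction $u^l$. Then $\mathbb ET_l^2=t(1+O(1/L))$, and integration by parts gives $\mathbb E[(\hat\varphi_l-\varphi_l)T_l]=\mathbb E\,\partial_{u^l}\varphi_l$. By Cauchy–Schwarz,

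$$
\mathbb E(\hat\varphi_l-\varphi_l)^2\ge\frac{1-O(1/L)}t.
$$

Summing over $l$ and averaging over the side information gives $\mathrm{Est}(t)\ge(1-O(1/L))(md-1)/(2t)$. ∎

### C.3 The Dirichlet process: upper bound

In this subsection, set

$$
\eta=\frac{L^2}{\sqrt t},\qquad \epsilon=r^{-3/2}\eta=\frac{L^{14}}{\sqrt t},\qquad \tau=\frac{L^{50}}{\sqrt t},\qquad N=\lceil11\gamma L\rceil,\qquad k=\lceil\ln^2L\rceil .
$$

These choices ensure

$$
\epsilon/\tau=o(r),\qquad N\epsilon^{3/2}\tau^{-1/2}\le t^{-1/2},\qquad \mathbb P(R_N>t^{-4})\le t^8\rho^N\le t^{-3}.\tag{7}
$$

Let $f'$ be a posterior sample given the first $t_1=\lceil t/L\rceil$ pairs. Its parameters carry primes.

**Lemma 14 (pilot estimate).** $\mathbb P(\|f-f'\|>\eta)\lesssim t^{-3}$.

*Proof.* Let $\mathcal G$ consist of the networks $\sum_{i\le N}\pm\phi_{y_i}$ with $y_i\in t^{-5}\mathbb Z^d$ and $\sum|y_i|\le B$. Then $\ln|\mathcal G|\lesssim L^2$. Let $\check f$ maximize the likelihood of the first $t_1$ pairs over $\mathcal G$.

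Round $z_1,\dots,z_N$ toward zero to obtain $\tilde f\in\mathcal G$. If $R_N\le t^{-4}$, then $\|f-\tilde f\|_\infty\lesssim t^{-4}$. Labels from $f$ and $\tilde f$ can then be coupled to agree except with probability $O(t^{-3})$.

Under $\tilde f$, a given $g\in\mathcal G$ has likelihood at least that of $\tilde f$ with probability at most $\exp(-ct_1\|g-\tilde f\|^2)$. This follows from Markov's inequality for the square root of the likelihood ratio, together with Lemma 6. Since $t_1\eta^2\ge L^3$, a union bound gives $\mathbb P(\|\check f-f\|>\eta/2)\lesssim t^{-3}$. Finally, $(\check f,f')$ has the same law as $(\check f,f)$. ∎

**Lemma 15 (attaining the constant).** *For all $n\ge1$,*

$$
\mathcal E(n,t)\le O(A(n))+\frac{dK}{4t}\big(L+O(\sqrt L)\big).
$$

*Proof.* By Lemma 14 and Theorem 2, the network $\Pi_n'f'$ has expected error $O(A(n)+\eta^2)$. This settles the case $A(n)\ge\eta^2$. Otherwise $n\ge\gamma L-O(\ln L)$. Since $\gamma>K/2$, there is then a constant $c_4>0$ with $n-k-2\ge(1+c_4)KL/2$.

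*Step 1: a regular event.* Call a teacher *regular* if:

1. $R_N\le t^{-4}$;
2. $w_1,\dots,w_N$ are $2r$-separated;
3. at most $k$ units have $t^{-1/2}/N\le|z_i|\le2\tau$;
4. at most $n-k-2$ units have $|z_i|\ge\tau$.

Condition 1 is covered by (7). Condition 2 fails with probability $O(N^2r^D)=O(L^{-6})$. By (F3), condition 3 fails with probability at most $(O(\ln L))^k/k!=O(L^{-6})$. Again by (F3), the count $W$ in condition 4 satisfies $\mathbb EW\le KL/2$ and $\mathbb E(1+c_4)^W\le e^{c_4KL/2}$. So condition 4 fails with probability at most $e^{-cL}$.

Let $G$ be the event that $f$ and $f'$ are regular and $\|f-f'\|\le\eta$. Then $\mathbb P(G^c)\lesssim L^{-6}$.

*Step 2: the learner.* Suppose $f'$ is regular. Let $I=\{i:|z_i'|\ge\tau\}$, which is contained in $\{1,\dots,N\}$. Let $\mathcal T$ be the space spanned by the linear functions and all $\dot\phi_{z_i'}[u]$ with $i\in I$. It has dimension at most $d(|I|+1)$, and it contains $\phi_{z_i'}=\dot\phi_{z_i'}[z_i']$ for $i\in I$.

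Consider the vectors of length at most $2\tau$ whose directions lie outside all caps $\mathcal C(w_i',r)$, $i\in I$. Choose a $(t^{-1/2}/k)$-net inside this set, of size $L^{O(1)}$. Let $\mathcal H$ consist of the sums of at most $k$ terms $\pm\phi_y$ with $y$ in the net. Then $\ln|\mathcal H|\lesssim\ln^3L$.

Let $T(g)$ be the average of $(Y-\sigma(f'(X)))g(X)$ over the remaining $t-t_1$ pairs. Let $\hat g$ minimize $\|g-f'\|_{f'}^2-2T(g)$ over $g\in\mathcal T+\mathcal H$. Write

$$
\hat g=\sum_{i\in I}s_i'\big(\phi_{z_i'}+\dot\phi_{z_i'}[u_i]\big)+u_0^\top x+\hat h,\qquad \hat h\in\mathcal H,
$$

and form the network

$$
\tilde g=\sum_{i\in I}s_i'\phi_{z_i'+u_i}+\phi_{u_0}-\phi_{-u_0}+\hat h .
$$

By condition 4, $\tilde g\in\mathcal N_n$. The learner returns $\tilde g$ if $f'$ is regular and $\|\tilde g-f'\|\le2\eta$. Otherwise it returns $\Pi_n'f'$.

*Step 3: matching units.* We claim that, on $G$, some $h^*\in\mathcal H$ has $f-h^*$ within $O(t^{-1/2})$ of $\mathcal T$.

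For $i\in I$, Lemma 10 and regularity give

$$
\Lambda_{w_i'}f'=s_i'z_i'+O(t^{-4}),\qquad |\Lambda_{w_i'}(f-f')|\lesssim\epsilon.\tag{8}
$$

The cap $\mathcal C(w_i',r)$ contains at most one of $w_1,\dots,w_N$. Since $\epsilon=o(\tau)$, it contains exactly one, say $w_j$. Call $j$ *matched*. The caps are disjoint, so different $i$ give different $j$.

Choose $y_j=\pm z_j$ with $y_j^\top w_i'>0$. Then (8) reads

$$
|s_j\chi_{w_i',r}(w_j)y_j-s_i'z_i'|\lesssim\epsilon.
$$

This forces $s_j=s_i'$ and $\mathrm{dist}(w_j,w_i')\lesssim\epsilon/\tau=o(r)$. So the cutoff equals $1$, and $|y_j-z_i'|\lesssim\epsilon$. The difference $\phi_{z_j}-\phi_{y_j}$ is linear. By Lemma 7 and (7), the sum of the matched units is within $O(t^{-1/2})$ of $\mathcal T$.

The same argument, with $f$ and $f'$ exchanged, shows that every $j$ with $|z_j|>2\tau$ is matched. So an unmatched unit with $j\le N$ has $|z_j|\le2\tau$ and lies outside the caps. Unmatched units with $j>N$ or $|z_j|<t^{-1/2}/N$ contribute $O(t^{-1/2})$ in total. At most $k$ units remain, and rounding them to the net gives $h^*$.

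*Step 4: the refit.* Condition on the parameters of $f$ and $f'$, and suppose $G$ holds. Any homogeneous $O(1)$-Lipschitz function $g$ satisfies

$$
\|g\|^2\gtrsim\|g\|_\infty^{D+2},\tag{9}
$$

because $|g|\ge\|g\|_\infty/2$ on a spherical ball of radius $\asymp\|g\|_\infty$. Hence $\|f-f'\|_\infty\le t^{-c}$. Define

$$
f^\dagger=f'+\frac{\sigma(f)-\sigma(f')}{\sigma'(f')}.
$$

Taylor's theorem gives $|f^\dagger-f|\lesssim e^{B|x|}(f-f')^2$ pointwise. So $\|f^\dagger-f\|\lesssim t^{-c}\eta\le t^{-1/2}$.

Let $Z=T-\mathbb ET$. Since $\mathbb ET(g)=\langle f^\dagger-f',g\rangle_{f'}$, the objective in Step 2 equals $\|g-f^\dagger\|_{f'}^2-2Z(g)$ up to a constant. In this inner product, let $(e_l)$ be an orthonormal basis of $\mathcal T$, and let $Q$ project onto $\mathcal T^\perp$. The minimization separates into two orthogonal parts. Thus $\hat h$ minimizes $\|Q(h-f^\dagger)\|_{f'}^2-2Z(Qh)$ over $\mathcal H$, and

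$$
\|\hat g-f^\dagger\|_{f'}^2=\sum_lZ(e_l)^2+a^2,\qquad a=\|Q(\hat h-f^\dagger)\|_{f'}.\tag{10}
$$

For $g\in\mathcal T$, Lemma 10 bounds the coefficient vector of each $\dot\phi_{z_i'}$ by $O(r^{-3/2}\|g\|)$. The triangle inequality then bounds the linear part. Hence $\|g\|_\infty\le L^{O(1)}\|g\|$ on $\mathcal T$. In particular, $\|e_l\|_\infty\le L^{O(1)}$, and $\|Qh\|_\infty\le L^{O(1)}/\sqrt t$ for $h\in\mathcal H$.

For homogeneous $g$ and $j\ge2$, a summand of $T(g)$ has $j$th absolute moment at most $\mathbb E|X|^j\,\|g\|_\infty^{j-2}\|g\|^2$. Bernstein's inequality therefore gives

$$
|Z(g)|\lesssim\|g\|\sqrt{\nu/t}+\|g\|_\infty\,\nu/t
$$

except with probability $2e^{-\nu}$. Take $\nu=\ln^4L$. Let $G_1\subset G$ be the event that this bound holds for all $e_l$ and all $Q(h-h^*)$, $h\in\mathcal H$. By a union bound, $\mathbb P(G_1^c)\lesssim L^{-6}$.

On $G_1$, compare $\hat h$ with $h^*$ and use Step 3:

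$$
a^2\lesssim\frac1t+(a+t^{-1/2})\sqrt{\nu/t}.
$$

So $a^2\lesssim\nu/t$. Also $\sum_lZ(e_l)^2\lesssim L\nu/t$. By (10) and Lemma 6, $\|\hat g-f\|=o(\eta)$.

*Step 5: returning to a network.* Since $\hat h$ has no unit in the caps, $\Lambda_{w_i'}\hat g=s_i'(z_i'+u_i)$ for $i\in I$. On $G_1$, comparison with (8) gives $|u_i|\lesssim\epsilon$. By Lemma 7 and (7), $\|\tilde g-\hat g\|\lesssim t^{-1/2}$. Hence $\|\tilde g-f'\|\le2\eta$, and the learner returns $\tilde g$.

Apart from its linear term, $\tilde g$ has total weight at most $B+o(1)$. Since $\|\tilde g\|=O(1)$, also $|u_0|=O(1)$. So (9) applies, and $\|\tilde g-f'\|_\infty\le t^{-c}$. By (2), Lemma 6 and (10), on $G_1$,

$$
\ell(f,\tilde g)\le\Big(\frac12+O(t^{-c})\Big)\left[\Big(\sum_lZ(e_l)^2+O(\nu/t)\Big)^{1/2}+O(t^{-1/2})\right]^2.\tag{11}
$$

*Step 6: expectations.* On $G$, the conditional second moment of $Y-\sigma(f'(X))$ given $X$ is

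$$
\sigma'(f)+(\sigma(f)-\sigma(f'))^2\le\sigma'(f')+O(t^{-c})|X|.
$$

By Lemma 6, the conditional mean of $Z(e_l)^2$ is at most $(1+O(t^{-c}))/(t-t_1)$. Since $\mathbb E|I|\le KL/2$,

$$
\mathbb E\Big[\mathbf 1_G\sum_lZ(e_l)^2\Big]\le\frac{dK}{2t}(L+O(1)).
$$

By (11) and Minkowski's inequality, $G_1$ contributes at most $\frac{dK}{4t}(L+O(\sqrt L))$ to the expected error.

Outside $G_1$, the output either equals $\Pi_n'f'$ or lies within $2\eta$ of $f'$. By Lemma 14 and Theorem 2, this event contributes $O(A(n)+\eta^2L^{-6}+t^{-3})=O(A(n)+1/t)$. ∎

**Proof of Theorems 3 and 4 for $\alpha=0$.** The upper bound in Theorem 4 is Lemma 15. The lower bound follows from Theorems 1 and 2 and Lemma 13. For Theorem 3, combine Lemma 13 with $\mathrm{Est}(t)\le\mathcal E(n,t)$, and let $n\to\infty$ in Lemma 15. ∎

## Appendix D. Characterization of the Efficient Frontier

**Proof of Theorem 5.** Let $\alpha>0$. By Theorem 4, a feasible pair with $n\asymp C^{1/(\beta+2)}$ and $t\asymp C^{(\beta+1)/(\beta+2)}$ has error $O(C^{-\beta/(\beta+2)})$. An optimal pair does at least as well. The lower bound in Theorem 4 then forces $n^*\gtrsim C^{1/(\beta+2)}$ and $t^*\gtrsim C^{(\beta+1)/(\beta+2)}$. The budget gives the reverse inequalities, and the order of the error follows.

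Let $\alpha=0$. Take $n=\lceil\gamma\ln C\rceil$ and $t=\lfloor C/(nd)\rfloor$. Then $A(n)\le1/C$, so Theorem 4 gives

$$
\mathcal E(n^*,t^*)\le(1+o(1))\frac{\gamma d^2K\ln^2C}{4C}.\tag{12}
$$

It follows that $A(n^*)\lesssim\ln^2C/C$, so $n^*\ge(\gamma-o(1))\ln C$. Theorem 3 and monotonicity give $\mathrm{Est}(t)\gtrsim1/t$ for all $t\ge1$. So (12) also implies $\ln t^*\sim\ln C$. Therefore

$$
\mathcal E(n^*,t^*)\overset{(a)}\ge(1-o(1))\frac{dK\ln C}{4t^*}\overset{(b)}\ge(1-o(1))\frac{d^2Kn^*\ln C}{4C}\overset{(c)}\ge(1-o(1))\frac{\gamma d^2K\ln^2C}{4C},
$$

where $(a)$ follows from Theorem 4, $(b)$ from the budget, and $(c)$ from the lower bound on $n^*$. By (12), each step is an asymptotic equality. This gives the stated error, sample size and width. ∎
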